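# Root n consistent and efficient extremile regression without smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang and Yu (2023) obtained a $\sqrt n$-consistent estimator of the linear extremile regression coefficient by assuming that the quantile coefficient curve $\gamma$ is a combination of finitely many known smooth functions. We let $\gamma$ be arbitrary. We show that locally uniform $\sqrt n$-consistent estimation is possible if and only if $\int_0^1J_\tau^2\|\gamma\|^2<\infty$, where $J_\tau$ is the extremile weight. Under this condition an explicit estimator is asymptotically normal. The response need not have a density, and the covariates need no moments. When the quantile hyperplanes are strictly separated, the estimator attains the exact local asymptotic minimax risk, however rough $\gamma$ is. A version that uses the parametric form has covariance no larger than that of Jiang and Yu. We also determine the optimal gain from unlabeled data.

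## 1. Introduction

The extremile of Daouia, Gijbels and Stupfler (2019) is a risk measure that generalizes the expected maximum of several independent losses. For $\tau\ge1/2$ put $H_\tau(u)=u^r$, where $r=\log(1/2)/\log\tau$. For $\tau<1/2$ put $H_\tau(u)=1-H_{1-\tau}(1-u)$. Write $J_\tau=H_\tau'$, and let $q_u(X)$ be the conditional $u$-quantile of $Y$ given $X\in\mathbb R^p$. The conditional extremile (Daouia, Gijbels and Stupfler, 2022) is
$$\xi_\tau(X)=\int_0^1q_u(X)J_\tau(u)\,du. \tag{1.1}$$
Jiang and Yu (2023) work in the linear quantile model
$$q_u(X)=X^\top\gamma(u),\qquad 0<u<1, \tag{1.2}$$
in which $\xi_\tau(X)=X^\top\beta_\tau$ with $\beta_\tau=\int_0^1\gamma J_\tau$. Following Frumento and Bottai (2016), they further assume that
$$\gamma(u)=\alpha_0b(u) \tag{1.3}$$
for a known finite vector $b$ of smooth functions. Their Theorem 2.2 states that minimizing the integrated check loss gives a $\sqrt n$-consistent, asymptotically normal estimator of $\beta_\tau$; see also Jiang, Yu and Wang (2025). If (1.3) fails, that estimator is in general inconsistent.

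Other approaches replace (1.3) by regularity conditions. Koenker and Portnoy (1987) and Gutenbrunner and Jurečková (1992) study integrals of regression quantiles under conditions on the error density. Chetverikov, Liu and Tsyvinski (2022) and Escanciano and Gazzei (2026) do not need (1.2), but they require a sufficiently accurate estimator of the conditional distribution. The closest work on efficiency in (1.2) is by Chen, Lin, Wang and Ying (2017) and Wang, Chen, Lin and Ying (to appear). They derive efficient scores for $\gamma(u)$ when $\gamma$ is differentiable, and their estimators use an estimate of $\gamma'$.

Without covariates, L-statistics can be asymptotically normal in the absence of a density (Mason and Shorack, 1992). We prove a result of this kind for extremile regression, together with its optimality. Our contributions are the following.

(i) We find the necessary and sufficient condition for locally uniform $\sqrt n$-consistent estimation of $\beta_\tau$ in (1.2). One estimator is asymptotically normal whenever it holds, including for discrete and singular responses.

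(ii) We find the exact local asymptotic minimax risk at curves $\gamma$ with no smoothness, where the usual score calculation is unavailable. The same estimator attains it. Under (1.3), a restricted version is at least as efficient as the estimator of Jiang and Yu.

(iii) When the quantiles are linear only in a larger set of regressors, we give a locally minimax semi-supervised estimator of the best linear approximation to $\xi_\tau$.

Section 2 gives the estimator and the main theorems, and Section 3 treats semi-supervised learning. Section 4 compares variances in two examples, and Section 5 concludes. The proofs are in the Appendix.

## 2. Linear extremile regression and its estimation method

### 2.1. The model and a transformation of the response

Under (1.2) we may write $Y=X^\top\gamma(U)$, where $U$ is uniform on $(0,1)$ and independent of $X$. The function $u\mapsto x^\top\gamma(u)$ is nondecreasing and left-continuous for each $x$ in the support $\mathcal X$ of $X$. We assume throughout that $X\neq0$, as when there is an intercept, and that $\int J_\tau\|\gamma\|<\infty$, so that $\beta_\tau$ exists.

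Dividing $(X,Y)$ by $\|X\|$ does not change $\gamma$. We do this first, so $\|X\|=1$ unless stated otherwise. Changing the sign of $Y$ exchanges $\tau$ and $1-\tau$, so we take $\tau\ge1/2$. Write
$$J(u)=J_\tau(u)=ru^{r-1},\qquad \|h\|_J^2=\int_0^1J^2\|h\|^2,\qquad \zeta(u,t)=u-1\{t\le u\},$$
and let $\rho_u(z)=z(u-1\{z<0\})$ be the check function.

Put $\phi_0=J$ and $\phi_k(u)=J(u)\sin(k\pi u)$ for $k\ge1$. Define
$$R_k=Y\int_0^1\phi_k+\int_0^1\rho_u\{Y-X^\top\gamma(u)\}\,\phi_k'(u)\,du, \tag{2.1}$$
$$(\mathcal G_kh)(t)=\phi_k(t)h(t)-\int_0^1\phi_kh-\int_0^1\zeta(u,t)\phi_k'(u)h(u)\,du. \tag{2.2}$$
Let $G_k=\mathcal G_k\gamma$, $e_k(x,t)=x^\top G_k(t)$ and $\Xi_{kl}=\int_0^1G_kG_l^\top$.

**Proposition 2.1.** *If $\|\gamma\|_J<\infty$, then $R_k=X^\top\int\phi_k\gamma+e_k(X,U)$, where $E(e_k\mid X)=0$ and $E(e_ke_l\mid X)=X^\top\Xi_{kl}X$.*

Thus $R_0$ follows a linear mean regression with coefficient $\beta_\tau$. It is the transformed response of Chetverikov, Liu and Tsyvinski (2022), written with the check loss as in two-step expected shortfall regression (Barendse, 2020; He, Tan and Zhou, 2022).

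The other $R_k$ give further regressions, whose errors are correlated with $e_0$. We combine them by optimal weighting (Chamberlain, 1987). Alvarez, Chiann and Morettin (2022) use a growing number of L-moments in a similar way in parametric models. Here all conditional covariances are quadratic forms in $X$, so the weights require no smoothing.

### 2.2. Supervised learning

Let $(X_i,Y_i)$, $i\le n$, be i.i.d., and let $\mathbb P_n$ denote the sample average. Put $\Sigma=E(XX^\top)$, $\hat\Sigma=\mathbb P_nXX^\top$ and $K=\lceil\log n\rceil$.

Let $\Gamma$ be a linear space known to contain $\gamma$. By default it consists of all curves $h$ with $\int J\|h\|<\infty$. Under (1.3) one may instead use $\Gamma_b=\{\alpha b\}$. Let the columns of $O$ be an orthonormal basis of
$$\Theta_K=\Big\{\Big(\int\phi_kh\Big)_{1\le k\le K}:h\in\Gamma\Big\}\subset\mathbb R^{pK},$$
and put $D(x)=(I_K\otimes x^\top)O$. In the default case, take $O=I$. Define
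$$\Omega(x)=(x^\top\Xi_{kl}x)_{1\le k,l\le K},\qquad \sigma(x)=(x^\top\Xi_{k0}x)_{1\le k\le K},\qquad W(x)=\{\Omega(x)+K^{-1}I\}^{-1}.$$
Write $\mathbf R=(R_1,\dots,R_K)^\top$ and $\mathbf e=(e_1,\dots,e_K)^\top$.

First compute the regression quantile process of Koenker and Bassett (1978),
$$\hat\gamma(u)\in\arg\min_\theta\mathbb P_n\rho_u(Y-X^\top\theta),\qquad0<u<1,$$
chosen as a step function. Replace $\gamma$ by $\hat\gamma$ in the definitions above to obtain $\hat R_k,\hat G_k,\hat e_k,\hat\Xi_{kl},\hat\sigma$ and $\hat W$. Then set
$$\hat\Pi=\hat\Sigma^{-1}\,\mathbb P_n(X\hat\sigma^\top\hat WD)\,\{\mathbb P_n(D^\top\hat WD)\}^{-1},\qquad \hat d(x)=\{\hat\Pi D(x)^\top-\hat\Sigma^{-1}x\hat\sigma(x)^\top\}\hat W(x), \tag{2.3}$$
$$\hat\beta_\tau=\mathbb P_n\{\hat\Sigma^{-1}X\hat R_0+\hat d(X)\hat{\mathbf R}\}. \tag{2.4}$$
We set $\hat\beta_\tau=0$ if $\hat\Sigma$ is singular.

The first term in (2.4) is the least squares regression of $\hat R_0$ on $X$. The second reduces its variance, and it satisfies $\mathbb P_n(\hat dD)=0$. There is no trimming, sample splitting or density estimation.

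### 2.3. Large sample properties

We use the following conditions.

**C1:** $X$ is not concentrated on a proper linear subspace.

**C2:** $\|\gamma\|_J<\infty$.

**C3:** For each compact interval $I\subset(0,1)$ there is $\eta>0$ such that
$$x^\top\{\gamma(t)-\gamma(s)\}\ge\eta\|\gamma(t)-\gamma(s)\|>0\qquad\text{for all }x\in\mathcal X\text{ and }s<t\text{ in }I.$$

**Remark 2.1.** The conditions of Jiang and Yu imply C1 and C2. Their Hessian is nonsingular, and their loss, assumed square integrable, is at least $|Y-q_{1/2}(X)|/8$. Condition C2 is weaker than finite variance. For $\tau=0.9$ it allows $P(Y<-y)\asymp y^{-a}$ with any $a>0.17$.

Condition C3 is used only for optimality. It keeps the quantile hyperplanes from touching and involves no smoothness. For example, it holds if the original covariates lie in $[1,2]^p$ and the coordinates of $\gamma$ are arbitrary strictly increasing functions.

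Let $\mathcal N$ be the $L^2$-closure of the variables $f(X)^\top\mathbf e(X,U)$, where $K$ is arbitrary, $f$ is bounded and $E(f^\top D)=0$. Such an $f$ still satisfies the constraint when padded with zeros, so $\mathcal N$ is a linear space. Projecting coordinatewise, define
$$\psi_0=\Sigma^{-1}Xe_0(X,U),\qquad\psi=\psi_0-\operatorname{proj}(\psi_0\mid\mathcal N),\qquad V=E(\psi\psi^\top).$$

**Theorem 2.1.** *Suppose that C1 and C2 hold and $\gamma\in\Gamma$. Then*
$$\sqrt n(\hat\beta_\tau-\beta_\tau)=n^{-1/2}\sum_{i=1}^n\psi(X_i,U_i)+o_P(1)\xrightarrow{L}N(0,V).$$

From now on $\Gamma$ is the default space, except in Theorem 2.4. Let $\mathcal U_\varepsilon$ be the set of models $(\tilde\gamma,\tilde P_X)$ of the form (1.2) with
$$\|\tilde\gamma-\gamma\|_J\le\varepsilon,\qquad|d\tilde P_X/dP_X-1|\le\varepsilon.$$

**Theorem 2.2.** *Suppose that C1 holds. If C2 holds, then*
$$\lim_{L\to\infty}\lim_{\varepsilon\downarrow0}\limsup_n\sup_{\mathcal U_\varepsilon}P\{\sqrt n\|\hat\beta_\tau-\beta_\tau(\tilde\gamma)\|>L\}=0.$$
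*If C2 fails, then for all $L,\varepsilon>0$ and all estimators $T_n$,*
$$\liminf_n\sup_{\mathcal U_\varepsilon}P\{\sqrt n\|T_n-\beta_\tau(\tilde\gamma)\|>L\}\ge1/2.$$

Fix $c\in\mathbb R^p$. Let $\ell\ge0$ be bounded, continuous, even and nondecreasing on $[0,\infty)$. The local asymptotic risk of a sequence of estimators is
$$\mathcal R(T)=\lim_{\varepsilon\downarrow0}\limsup_n\sup_{\mathcal U_\varepsilon}E\,\ell\big[\sqrt n\,c^\top\{T_n-\beta_\tau(\tilde\gamma)\}\big].$$

**Theorem 2.3.** *Suppose that C1–C3 hold. Then*
$$\mathcal R(\hat\beta_\tau)=\inf_T\mathcal R(T)=E\,\ell\{N(0,c^\top Vc)\}.$$
*The infimum is unchanged if $P_X$ is fixed and known. If, in addition, $\gamma\in C^2(0,1)$ and $\gamma'$ never vanishes, then $\psi$ is the efficient influence function in the classical sense.*

The bound has a description that does not involve the sine functions.

**Proposition 2.2.** *Under C1 and C2, $c^\top Vc=\inf_aE\psi_a^2$, where*
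$$\psi_a=\int_0^1a(u,X)\,\zeta(u,U)\,X^\top d\gamma(u).$$
*The infimum is over measurable $a$ such that $a/J$ is bounded and $E\{a(u,X)X\}=J(u)c$ for all $u$.*

Finally we return to (1.3). In terms of the original covariates, the estimator of Jiang and Yu has limiting covariance $V^{\rm JY}=\operatorname{Var}(\psi^{\rm JY})$, where
$$\psi^{\rm JY}=\Big\{\Big(\int bJ\Big)\otimes I_p\Big\}^{\!\top}\mathbf H^{-1}\!\int_0^1\{b(u)\otimes X\}\zeta(u,U)\,du,\qquad \mathbf H=E\!\int_0^1\frac{(b\otimes X)(b\otimes X)^\top}{X^\top\gamma'}\,du.$$

**Theorem 2.4.** *Assume C1, C2 and (1.3), with $b$ integrable and locally absolutely continuous and $X^\top\gamma'>0$ almost everywhere. Suppose that $\mathbf H$ is finite and nonsingular and that $V^{\rm JY}$ is finite. With $\Gamma=\Gamma_b$, the covariance in Theorem 2.1 satisfies $V\preceq V^{\rm JY}$. Equality in direction $c$ holds only if $c^\top\psi=c^\top\psi^{\rm JY}$ almost surely.*

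## 3. Semi-supervised learning

### 3.1. Data representation and the target parameter

Suppose that we also observe $N\ge0$ further independent copies $X_{n+1},\dots,X_{n+N}$ of $X$, and that $n/(n+N)\to\varrho\in[0,1]$. By Theorem 2.3, they cannot lower the local minimax risk when (1.2) and C1–C3 hold.

We therefore treat the linear extremile model as a working model. In this section $X$ is not normalized. The target is the best linear approximation
$$\beta_\tau^*=\arg\min_\beta E\{\xi_\tau(X)-X^\top\beta\}^2.$$

**C4:** For a known vector $Z=Z(X)$ that contains $X$, we have $q_u(X)=Z^\top\gamma(u)$ and $E\|Z\|^4<\infty$. Conditions C1 and C2 hold for the regression of $Y$ on $Z$.

Theorem 3.2 of Jiang and Yu allows arbitrary misspecification, but its target depends on the working basis $b$. Under C4 we estimate a target that is defined by the true extremile.

### 3.2. Large sample properties

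Let $\hat\beta^Z_\tau$ and $V^Z$ be the estimator and covariance of Section 2 for $(Z,Y)$. Define
$$\hat B=\Big(\sum_{i\le n+N}X_iX_i^\top\Big)^{-1}\sum_{i\le n+N}X_iZ_i^\top,\qquad\tilde\beta_\tau=\hat B\hat\beta^Z_\tau.$$
Put $B=(EXX^\top)^{-1}E(XZ^\top)$ and $\nu(X)=(EXX^\top)^{-1}X\{\xi_\tau(X)-X^\top\beta^*_\tau\}$.

**Theorem 3.1.** *Under C4,*
$$\sqrt n(\tilde\beta_\tau-\beta^*_\tau)\xrightarrow{L}N(0,V^*),\qquad V^*=BV^ZB^\top+\varrho E(\nu\nu^\top).$$
*If C3 also holds for $Z/\|Z\|$, then, with $\beta^*_\tau$ as the target,*
$$\mathcal R(\tilde\beta_\tau)=\inf_T\mathcal R(T)=E\,\ell\{N(0,c^\top V^*c)\}.$$

Supervised learning corresponds to $\varrho=1$, so the optimal gain from unlabeled data is $(1-\varrho)E(\nu\nu^\top)$. This form of gain is familiar from Chakrabortty and Cai (2018) and Xu, Witten and Shojaie (2025).

### 3.3. Estimation of covariance

Let $\hat\varphi(x,t)=\hat\Sigma^{-1}x\hat e_0(x,t)+\hat d(x)\hat{\mathbf e}(x,t)$. Under the conditions of Theorem 2.1,
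$$\hat V=\mathbb P_n\int_0^1\hat\varphi(X,t)\hat\varphi(X,t)^\top dt\xrightarrow{P}V. \tag{3.1}$$
Using this for $V^Z$, and pooled sample moments for $B$ and $E(\nu\nu^\top)$, gives a consistent estimator of $V^*$.

## 4. Examples

### 4.1. Example 1: the parametric model

Let $X=1$, $Y\sim N(0,1)$, $b=(1,\Phi^{-1})^\top$ and $\tau=1/2$. Then $\mathbf H$ is diagonal with first entry $1/(2\sqrt\pi)$, and $\psi^{\rm JY}=2\sqrt\pi(U-1/2)$. Hence $V^{\rm JY}=\pi/3$, whereas $V\le E\psi_0^2=1$. So the inequality in Theorem 2.4 can be strict.

### 4.2. Example 2: an unbounded gain in efficiency

Let $X=(1,X_2)^\top$, with $X_2$ uniform on $\{-1,0,1\}$. The normalization of $X$ can be absorbed into $a$ in Proposition 2.2. For an integer $j\ge2$, take $\gamma'(u)=(1,j^{-1}\cos2\pi j^2u)^\top$ and $c=(0,1)^\top$. The weight
$$a(u,X)=J(u)\big\{\tfrac32X_2-3j(3X_2^2-2)\cos2\pi j^2u\big\}$$
is admissible, and
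$$a\,X^\top\gamma'=J\big[-\tfrac32X_2\cos4\pi j^2u+\{\tfrac3{2j}X_2^2-3j(3X_2^2-2)\}\cos2\pi j^2u\big].$$
The bracket has an antiderivative of size $O(1/j)$. Integration by parts gives $c^\top Vc=O(j^{-2})$.

Now put $f=1/X^\top\gamma'$ and consider the weights $a=Jwf\,c^\top\{E(wfXX^\top)\}^{-1}X$. They give the first-order terms of three existing estimators:

- integrated regression quantiles, for $w=1$;
- integrated optimally weighted regression quantiles (Newey and Powell, 1990), for $w=f$;
- the estimator of Chetverikov, Liu and Tsyvinski (2022), for $w=1/f$.

Since $f\to1$ uniformly as $j\to\infty$, all three variances tend to $\frac32\operatorname{Var}H_\tau(U)>0$. Their efficiency relative to (2.4) can therefore be arbitrarily close to zero.

## 5. Conclusion

In the linear quantile model, a single weighted integrability condition decides whether the extremile coefficient can be estimated at rate $\sqrt n$. Neither a parametric form nor a density is needed for this rate or for the optimal constant.

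The results are asymptotic, with $p$ and $\tau$ fixed. When C3 fails, for instance when the conditional distribution of $Y$ has atoms, the estimator remains asymptotically normal and rate optimal up to a possibly degenerate limit. We do not claim that its covariance is optimal there.

## Appendix A. Proof of theorems

Write $\underline u=\min(u,1-u)$, and let $\|\cdot\|_s$ be the norm of $L^s(0,1)$. Constants $C$ may change from line to line. The notation $\tilde O_P(r_n)$ means $O_P(r_n\log^Cn)$.

Put $c_0=\min_{\|e\|=1}E|X^\top e|$, which is positive by C1. Let $m=EX$ and $\bar Q=m^\top\gamma$. Monotonicity gives
$$c_0\|\gamma(t)-\gamma(s)\|\le\bar Q(t)-\bar Q(s),\qquad s<t. \tag{A.1}$$
Hence $d\gamma=v\,d\mu$, where $\mu=d\bar Q$, $m^\top v=1$ and $\|v\|\le1/c_0$.

### A.1. Upper bounds

**Proof of Proposition 2.1.** By monotonicity,
$$\rho_u\{Y-X^\top\gamma(u)\}=\zeta(u,U)X^\top\{\gamma(U)-\gamma(u)\}.$$
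Also $\int\zeta(u,t)\phi_k'(u)\,du=\phi_k(t)-\int\phi_k$. These two identities give the decomposition of $R_k$.

We have $|\phi_0'|\le CJ/u$. For $k\ge1$ we have $|\phi_k|\le Ck\underline uJ$ and $|\phi_k'|\le CkJ$. By Hardy's inequality, $f\mapsto\int_t^1f(u)\,du/u$ is bounded on $L^1$ and $L^2$. Therefore
$$\|\mathcal G_0h\|_s\le C\|Jh\|_s\quad(s=1,2),\qquad\|\mathcal G_kh(t)\|\le Ck\{\underline tJ(t)\|h(t)\|+\|Jh\|_1\}\quad(k\ge1). \tag{A.2}$$
So $G_k\in L^2$. Since $\int\zeta(u,t)\,dt=0$, Fubini's theorem gives $\int G_k=0$. The conditional moments follow from the independence of $U$ and $X$. ∎

In Lemmas A.1 and A.2 we assume C1 and C2, and allow the data to come from any sequence $(\gamma_n,P_{X,n})\in\mathcal U_{\varepsilon_n}$ with $\varepsilon_n\to0$ and $\gamma_n\in\Gamma$. We usually omit the index $n$. The constants are uniform along the sequence, and the functions $J^2\|\gamma_n\|^2$ are uniformly integrable.

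For $x\in\mathcal X$, monotonicity gives $|x^\top\gamma(t)|\ge|x^\top\gamma(u)|$ for all $t$ on one side of $u$. Thus
$$\underline uJ(u)^2\|\gamma(u)\|^2\le C\int_{|t-u|\le\underline u/2}J^2\|\gamma\|^2.$$
Consequently
$$\omega(a)=\sup_n\sup_{\underline u\le a}\underline u^{1/2}J(u)\|\gamma_n(u)\|\quad\text{is bounded and tends to }0\text{ as }a\downarrow0. \tag{A.3}$$

Put $\Delta(u)=\hat\gamma(u)-\gamma(u)$. For a nonrandom function $w$ with $|w|\le1$, put $S_w(u)=\mathbb P_n\{w(X)X\zeta(u,U)\}$. We use the identity of Knight (1998) in the form
$$\rho_u\{Y-X^\top\hat\gamma(u)\}-\rho_u\{Y-X^\top\gamma(u)\}=-\zeta(u,U)X^\top\Delta(u)+\kappa_u,$$
where
$$\kappa_u=\{X^\top\hat\gamma(u)-Y\}_+1\{U>u\}+\{Y-X^\top\hat\gamma(u)\}_+1\{U\le u\}\ge0.$$
Because $\hat\gamma(u)$ is a minimizer,
$$\mathbb P_n\kappa_u\le\|\Delta(u)\|\,\|S_1(u)\|. \tag{A.4}$$
Since $\kappa_u\ge0$, the same bound holds for $|\mathbb P_nw\kappa_u|$. It follows that
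$$|\mathbb P_nw(X)(\hat R_k-R_k)|\le\int_0^1|\phi_k'|\,\|\Delta\|\,(\|S_w\|+\|S_1\|)\,du. \tag{A.5}$$

Given the covariates, $S_w(u)/(1-u)$ is a martingale in $u$. Doob's inequality, applied from each end of $(0,1)$, gives
$$E\sup_{\underline u\le a}\|S_w(u)\|^2\le Ca/n. \tag{A.6}$$

**Lemma A.1.** *The following hold.*

1. $\|J\Delta\|_1=O_P(n^{-2/5})$.
2. $\sup_u\underline uJ(u)\|\hat\gamma(u)\|=O_P(1)$.
3. $\|\Delta\|_J=o_P(1)$.
4. $\int_0^1u^{-1}J\|\Delta\|\,\|S_w\|\,du=o_P(n^{-1/2})$ *for each $w$ as above.*

**Proof.** Fix $A\ge64$. We treat the levels $\underline u\ge A/n$ and $\underline u<A/n$ separately.

*Levels $\underline u\ge A/n$.* These are covered by the blocks $\{a\le\underline u\le2a\}$, where $a\in\{1/4,1/8,\dots\}$ and $a\ge A/(2n)$. For such $a$, put $\delta=a(na)^{-2/5}$, so that $\delta\le a/4$. By (A.6),
$$\sup_{\underline u\le2a}\{\|S_1(u)\|+\|S_w(u)\|\}\le c_0\delta/4 \tag{A.7}$$
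except with probability $C(na)^{-1/5}$.

Consider the intervals $I=(j\delta,(j+1)\delta]$ contained in $\{a/2\le\underline u\le3a\}$. There are at most $6(na)^{2/5}$ of them. By Chebyshev's inequality and a fixed finite net of the unit sphere, each satisfies
$$\#\{i:U_i\in I\}\le2n\delta,\qquad\sup_{\|e\|=1}\Big|\frac1{n\delta}\sum_{U_i\in I}(X_i^\top e)_+-E(X^\top e)_+\Big|\le\frac{c_0}4 \tag{A.8}$$
except with probability $C/(n\delta)=C(na)^{-3/5}$. Summing over $I$ and $a$, all of (A.7) and (A.8) hold with probability at least $1-CA^{-1/5}$. We work on this event.

Let $u$ be in the block and put $\Lambda(u)=\bar Q(u+2\delta)-\bar Q(u-2\delta)$. One of the intervals lies in $(u,u+2\delta]$. By (A.1), the observations with $U_i$ in that interval satisfy
$$\kappa_u\ge\{X^\top\Delta(u)\}_+-\Lambda(u)/c_0.$$
Another interval lies in $(u-2\delta,u]$, where the same bound holds with the negative part. Hence (A.8) gives
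$$\mathbb P_n\kappa_u\ge\delta\{c_0\|\Delta(u)\|/2-4\Lambda(u)/c_0\}.$$
Comparing this with (A.4) and (A.7), we obtain
$$\|\Delta(u)\|\le16\Lambda(u)/c_0^2. \tag{A.9}$$

The integral of $\Lambda$ over an interval is at most $4\delta$ times the increase of $\bar Q$ over the interval enlarged by $2\delta$. On each enlarged half of the block, $J$ varies by a bounded factor. So (A.3) gives
$$\int_{a\le\underline u\le2a}J\|\Delta\|\le C\delta a^{-1/2}\omega(3a).$$
The sum of these bounds over $a$ is $O(n^{-2/5})$, as required for (1). By (A.7), the contribution to (4) is at most
$$C\sum_a\delta^2a^{-3/2}\omega(3a)=Cn^{-1/2}\sum_a(na)^{-3/10}\omega(3a).$$
This is $o(n^{-1/2})$, as one sees by splitting the sum at $a=n^{-1/2}$.

Also, (A.9) bounds $J\|\Delta\|$ by
$$CJ(u)\{|\bar Q(u-\underline u/2)|+|\bar Q(u+\underline u/2)|\}.$$
With (A.3) this gives (2) on these levels. The square of this bound is uniformly integrable, so the $L^1$ bound above gives (3) on these levels.

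*Levels $\underline u<A/n$.* Let $U_{(1)}=\min_iU_i$, $\theta=\gamma(U_{(1)})$ and $s_i=Y_i-X_i^\top\theta\ge0$. For $u\le1/4$ put $z=\hat\gamma(u)-\theta$. Comparing the losses at $\hat\gamma(u)$ and $\theta$ gives
$$-u\sum_iX_i^\top z+\sum_i(X_i^\top z-s_i)_+\le0.$$
Keep only the indices with $U_i\in[1/4,3/4]$ in the second sum, and multiply that sum by $4u\le1$. This yields
$$\mathbb P_n\big[-X^\top z+4(X^\top z)_+1\{1/4\le U\le3/4\}\big]\le C(1+\|\theta\|).$$
Uniformly in $z$, the left side is $E|X^\top z|+o_P(1)\|z\|$. So, with probability tending to one,
$$\sup_{u\le1/4}\|\hat\gamma(u)\|\le C\{1+\|\gamma(U_{(1)})\|\}.$$
The symmetric argument applies to $u\ge3/4$, with $\max_iU_i$ in place of $U_{(1)}$.

Both $nU_{(1)}$ and its reciprocal are $O_P(1)$, and likewise at the upper end. Hence (A.3) gives
$$\sup_{\underline u<A/n}J\|\hat\gamma\|=o_P(n^{1/2}),\qquad\int_{\underline u<A/n}J\|\Delta\|=o_P(n^{-1/2}),\qquad\int_{\underline u<A/n}J^2\|\Delta\|^2=o_P(1).$$
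Finally,
$$\sup_u\|S_w(u)\|/u\le1+\sup_u\mathbb P_n1\{U\le u\}/u=O_P(1),$$
because the last ratio is a reverse martingale with mean one. This proves the four bounds on the extreme levels. Letting $A\to\infty$ completes the proof. ∎

Let $\Pi$ and $d$ be the population versions of (2.3), and put $\varphi_n=\Sigma^{-1}Xe_0+d(X)\mathbf e$.

**Lemma A.2.** *We have*
$$\sqrt n\{\hat\beta_\tau-\beta_\tau(\gamma_n)\}=\sqrt n\,\mathbb P_n\varphi_n+o_P(1).$$
*The array $\varphi_n$ satisfies Lindeberg's condition, and $\limsup_nE(c^\top\varphi_n)^2\le c^\top Vc$ for every $c$.*

**Proof.** By (A.2), (A.3) and Lemma A.1, uniformly in $1\le k\le K$,
$$\|G_k\|_\infty+\|\hat G_k\|_\infty=O_P(K),\qquad\|\hat G_k-G_k\|_1=O_P(Kn^{-2/5}).$$
Thus $\|\hat G_k-G_k\|_2=O_P(Kn^{-1/5})$. Also $\|\hat G_0-G_0\|_1=O_P(n^{-2/5})$ and $\|G_0\|_2\le C$. For $k,l\ge1$ it follows that
$$\hat\Xi_{kl}-\Xi_{kl}=\tilde O_P(n^{-2/5}),$$
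$$\hat\Xi_{k0}-\Xi_{k0}=\int\hat G_k(\hat G_0-G_0)^\top+\int(\hat G_k-G_k)G_0^\top=\tilde O_P(n^{-1/5}).$$

On the segment between $\Xi$ and $\hat\Xi$, the matrix $\Omega(x)$ is positive semidefinite with norm $\tilde O_P(1)$. So $W$ and $W^{-1}$ are $\tilde O_P(1)$ there, uniformly in $x$. Moreover, $\|D\|\le1$ and $\mathbb P_nD^\top D\succeq\lambda_{\min}(\hat\Sigma)I$, and likewise in the population. Chebyshev's inequality now gives $\hat\Pi-\Pi=\tilde O_P(n^{-1/5})$.

Regard $d(x)$ as a function of the parameters $\Sigma^{-1}$, $(\Xi_{kl})_{k,l\ge1}$, $(\Xi_{k0})_{k\ge1}$ and $\Pi$, which have $O(K^2)$ entries $\lambda_j$. Its derivatives of order at most two are $\tilde O_P(1)$ on the segment from $\lambda$ to $\hat\lambda$. It is jointly linear in the last two groups of parameters, and the first two groups have errors $\tilde O_P(n^{-2/5})$. Taylor's theorem gives, uniformly in $x$,
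$$\hat d(x)-d(x)=\sum_j(\hat\lambda_j-\lambda_j)\,\partial_jd(x)+\tilde O_P(n^{-3/5})=\tilde O_P(n^{-1/5}). \tag{A.10}$$

By Proposition 2.1 and $\gamma\in\Gamma$, we have $\mathbf R=D(X)\theta+\mathbf e$ for some vector $\theta$. Since $\mathbb P_n\hat dD=0$,
$$\begin{aligned}\hat\beta_\tau-\beta_\tau-\mathbb P_n\varphi_n={}&(\hat\Sigma^{-1}-\Sigma^{-1})\mathbb P_nXe_0+\hat\Sigma^{-1}\mathbb P_nX(\hat R_0-R_0)+\mathbb P_nd(\hat{\mathbf R}-\mathbf R)\\&+\mathbb P_n(\hat d-d)(\hat{\mathbf R}-\mathbf R)+\mathbb P_n(\hat d-d)\mathbf e.\end{aligned}$$
We bound the five terms in order.

- The first is $O_P(n^{-1})$.
- The second is $o_P(n^{-1/2})$, by (A.5) and Lemma A.1(4).
- The third is $\tilde O_P(n^{-9/10})$, by (A.5), (A.6) and Lemma A.1(1).
- The fourth is $\tilde O_P(n^{-3/5})$, because $|\hat R_k-R_k|\le CK\|J\Delta\|_1$ for $1\le k\le K$.
- The fifth is $\tilde O_P(n^{-3/5})$ by (A.10), because each $\partial_jd(X)\mathbf e$ is centered and bounded by a power of $\log n$.

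This proves the expansion. Lindeberg's condition holds because $\|\varphi_n\|\le C\|\mathcal G_0\gamma_n(U)\|+\log^Cn$ and $\mathcal G_0\gamma_n$ converges in $L^2$.

By the Lagrange conditions, $f=d^\top c$ minimizes
$$E(c^\top\Sigma^{-1}Xe_0+f^\top\mathbf e)^2+K^{-1}E\|f\|^2\qquad\text{subject to }E(f^\top D)=0.$$
Given $\delta>0$, the definition of $V$ provides a fixed $K_0$ and a bounded feasible $f$ for the limiting model with $E(c^\top\psi_0+f^\top\mathbf e)^2\le c^\top Vc+\delta$. Divide this $f$ by $dP_{X,n}/dP_X$ and pad it with zeros. The result is feasible for the $n$th model when $K\ge K_0$. By (A.2), its objective value converges to $E(c^\top\psi_0+f^\top\mathbf e)^2$. This proves the variance bound. ∎

**Proof of Theorem 2.1 and (3.1).** Take a constant sequence in Lemma A.2. Then $c^\top(\varphi_n-\psi)\in\mathcal N$, while $c^\top\psi$ is orthogonal to $\mathcal N$. Hence
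$$E\{c^\top(\varphi_n-\psi)\}^2=E(c^\top\varphi_n)^2-c^\top Vc\to0,$$
and the theorem follows.

By Lemma A.1(3), (A.2) and the bounds in the last proof, $\sup_x\|\hat\varphi(x,\cdot)-\varphi_n(x,\cdot)\|_2=o_P(1)$. Since $\varphi_n\to\psi$ in $L^2$, the law of large numbers gives (3.1). ∎

Lemma A.2 and the Lindeberg central limit theorem, applied along subsequences on which the variance converges, also give
$$\mathcal R(\hat\beta_\tau)\le E\,\ell\{N(0,c^\top Vc)\}. \tag{A.11}$$
Indeed, a violation of (A.11) would produce, by diagonal selection, a violating sequence of models with $\varepsilon_n\to0$.

### A.2. Lower bounds

**Proof of Theorem 2.2.** The first claim follows from (A.11).

Suppose that C2 fails, and put $G(t)=\int_{1/2}^tJ\,d\bar Q$. Then $|G(t)|\ge2^{1-r}J(t)|\bar Q(t)-\bar Q(1/2)|$, so $G\notin L^2$ by (A.1).

Fix $\delta>0$. Restrict $G$ to a large compact subinterval, center it there and normalize it. This gives a bounded function $s$ with compact support in $(0,1)$ such that
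$$\int s=0,\qquad\int s^2=1,\qquad\int sG>2L/\delta.$$
Let $F_t(u)=u+t\int_0^us$ and $\gamma_t=\gamma\circ F_t^{-1}$. For small $t$, the model $(\gamma_t,P_X)$ lies in $\mathcal U_\varepsilon$. It is the model obtained by giving $U$ the density $1+ts$. Integration by parts gives
$$m^\top\{\beta_\tau(\gamma_t)-\beta_\tau(\gamma)\}=-\int(H_\tau\circ F_t-H_\tau)\,d\bar Q=t\int sG+o(t).$$
For $t=\delta/\sqrt n$ and large $n$, the two parameters are more than $2L/\sqrt n$ apart. The $\chi^2$-divergence between the two sample laws is at most $e^{\delta^2}-1$. Le Cam's two-point bound, followed by $\delta\downarrow0$, proves the second claim. ∎

For the rest of the Appendix, fix a model satisfying C1 and C2. Integrating by parts on $(0,t)$ and $[t,1)$, with (A.3) for the boundary terms, gives
$$G_k(t)=\int\phi_k(u)\zeta(u,t)v(u)\,d\mu(u)\quad\text{for almost every }t. \tag{A.12}$$
The same calculation and Hardy's inequality show that $t\mapsto\int J(u)|\zeta(u,t)|\,d\mu(u)$ is in $L^2$. This justifies the uses of Fubini's theorem below.

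Fix $c$, put $V_c=c^\top Vc$, and define
$$g_u(x)=\int_0^1c^\top\psi(x,t)\zeta(u,t)\,dt=-\int_0^uc^\top\psi(x,t)\,dt.$$
We regard $u\mapsto g_u$ as a path in $L^2(P_X)$, whose norm we also write $\|\cdot\|$. It satisfies
$$g_0=g_1=0,\qquad\int_0^1\|\partial_ug_u\|^2du=V_c,\qquad\int J\|g_u\|\,d\mu<\infty.$$
Define a matrix $M_u$ and a linear map $T_u:\mathbb R^p\to L^2(P_X)$ by
$$M_u=\Sigma^{-1}E\{g_u(X)XX^\top\},\qquad T_uy=g_u(X)X^\top y-X^\top M_uy.$$
Then $\|M_u-M_s\|+\|T_u-T_s\|\le C\|g_u-g_s\|$.

**Lemma A.3.** *For the default $\Gamma$, we have $T_uv(u)=0$ for $\mu$-almost every $u$, and*
$$V_c=\int J(u)\,c^\top M_uv(u)\,d\mu(u). \tag{A.13}$$
*For $\Gamma=\Gamma_b$, there is $h\in\Gamma_b$ such that $g_u(X)X^\top d\gamma(u)=X^\top h(u)\,du$ almost surely, and $V_c=c^\top\int Jh$.*

**Proof.** Fix $K$. Bounded functions $f$ with $E(f^\top D)=0$ are dense in the orthogonal complement of the columns of $D$. Since $c^\top\psi\perp\mathcal N$, the vector $E(c^\top\psi\,\mathbf e\mid X)$ lies in the span of those columns. By (A.12),
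$$\int\phi_k(u)g_u(X)X^\top v(u)\,d\mu(u)=X^\top\vartheta_k,\qquad(\vartheta_k)_{k\le K}\in\Theta_K. \tag{A.14}$$
By C1, the vectors $\vartheta_k$ do not depend on $K$.

Subtracting the projection on the span of $X$ gives $\int\sin(k\pi u)J(u)T_uv(u)\,d\mu=0$ for all $k$. A finite signed measure on $(0,1)$ is determined by its sine coefficients. Testing against a countable dense subset of $L^2(P_X)$, we conclude that $T_uv(u)=0$ for $\mu$-almost every $u$. Equation (A.13) follows from (A.12) and $V_c=E(c^\top\psi\,c^\top\psi_0)$.

For $\Gamma_b$, the sets $\{h\in\Gamma_b:\int\phi_kh=\vartheta_k,\ k\le K\}$ are nonempty, decreasing, finite-dimensional affine spaces. So they share an element $h$. Uniqueness of sine coefficients, applied to (A.14) for almost every $X$, gives the stated identity of measures. The formula for $V_c$ follows as before. ∎

**Proof of Proposition 2.2.** Every variable $c^\top\psi_0+f^\top\mathbf e$ with bounded feasible $f$ is of the form $\psi_a$, by (A.12). So the infimum is at most $V_c$.

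Conversely, for any admissible $a$, Lemma A.3 gives
$$E(c^\top\psi\,\psi_a)=\int E\{a(u,X)X^\top\}M_uv(u)\,d\mu(u)=V_c.$$
The Cauchy–Schwarz inequality then gives $E\psi_a^2\ge V_c$. ∎

**Proof of Theorem 2.4.** Write $h=\alpha_1b$ in Lemma A.3. Then
$$g_u(X)=\frac{\{b(u)\otimes X\}^\top\operatorname{Vec}(\alpha_1)}{X^\top\gamma'(u)},$$
and this ratio is unaffected by the normalization of $X$. Hence
$$E(c^\top\psi\,c^\top\psi^{\rm JY})=c^\top\Big\{\Big(\int bJ\Big)\otimes I_p\Big\}^{\!\top}\mathbf H^{-1}\mathbf H\operatorname{Vec}(\alpha_1)=c^\top\!\int Jh=V_c.$$
It follows that $c^\top V^{\rm JY}c-V_c=E\{c^\top(\psi^{\rm JY}-\psi)\}^2$. ∎

The next lemma constructs, arbitrarily near a rough curve, a smooth submodel in which the variance bound is almost $V_c$. Let $\mathcal C=\{y:\min_{x\in\mathcal X}x^\top y>0\}$, an open convex cone. For $(y,y')\in\mathcal C\times\mathbb R^p$, put
$$\Psi(y,y')=X^\top y'/X^\top y.$$
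This is a smooth map into $L^2(P_X)$.

**Lemma A.4.** *Assume C1–C3, with the default $\Gamma$. For each $\delta>0$ there are $\tilde\gamma\in C^\infty[0,1]$, with $\tilde\gamma'(u)\in\mathcal C$ for all $u$, and $h\in C_c^\infty(0,1)$ such that*
$$\|\tilde\gamma-\gamma\|_J<\delta,\qquad\Big|c^\top\!\int Jh-V_c\Big|<\delta,\qquad\mathcal I:=\int_0^1\|\partial_u\Psi(\tilde\gamma',h)\|^2du<V_c+\delta.$$

**Proof.** Let $\mathcal F_u=\mathcal C\cap\ker T_u$. This set is convex, and
$$\Psi(y,M_uy)=g_u\quad\text{for every }y\in\mathcal F_u. \tag{A.15}$$
By C3, on each compact interval $v(u)$ lies $\mu$-almost everywhere in a compact set
$$\mathcal K=\{y:m^\top y=1,\ \min_{x\in\mathcal X}x^\top y\ge\eta\}.$$
Condition C3 also implies that $\mu$ has full support. Apply these facts on a slightly larger interval. Lemma A.3 and the continuity of $T_u$ then show that, for a suitable $\mathcal K$, the set $\mathcal F_u\cap\mathcal K$ is nonempty for *every* $u$ in the given interval.

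*Step 1: discretizing $\mu$.* There are points $u_1<\dots<u_q$ with $v(u_j)\in\mathcal F_{u_j}$, masses $w_j>0$ and a vector $\theta$ such that
$$\Big\|\theta+\sum_jw_jv(u_j)1\{\cdot>u_j\}-\gamma\Big\|_J<\delta,\qquad\Big|\sum_jw_jJ(u_j)c^\top M_{u_j}v(u_j)-V_c\Big|<\delta. \tag{A.16}$$
To see this, first restrict $\mu$ to $[a,1-a)$ and take $\theta=\gamma(a)$. The resulting errors in $\gamma$ and in (A.13) tend to zero as $a\downarrow0$, by dominated convergence. Then replace the restricted measure by an empirical measure sampled from it, with the same total mass. The integrands are now bounded, so both additional errors tend to zero in mean square.

*Step 2: lifting $g$ between two of these points.* Fix $\epsilon\in(0,1)$ and $I=[u_j,u_{j+1}]$. We construct a polygonal path $z:I\to\mathcal C\times\mathbb R^p$ that equals $(v(u),M_uv(u))$ at both endpoints and satisfies
$$\int_I\|\partial_u\Psi(z)\|^2\le\frac{(1+\epsilon)^2}{1-\epsilon}\int_I\|\partial_ug\|^2. \tag{A.17}$$

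Fix $s\in I$. For $t\in I$ near $s$, choose $y_t\in\mathcal F_t\cap\mathcal K$, and let $y_s$ be its orthogonal projection on $\ker T_s$. The map $T_s$ is injective on the finite-dimensional space $(\ker T_s)^\perp$. Therefore
$$\|y_s-y_t\|\le C_s\|T_sy_t\|=C_s\|(T_s-T_t)y_t\|\le C_s'\|g_t-g_s\|.$$
In particular, $y_s\in\mathcal F_s$ when $t$ is close enough to $s$.

The straight segment from $(y_s,M_sy_s)$ to $(y_t,M_ty_t)$ has length $O(\|g_t-g_s\|)$. By (A.15), $\Psi$ maps its ends to $g_s$ and $g_t$. Parametrize the segment by $[0,1]$. Since $\Psi$ is smooth, its derivative along the segment is
$$g_t-g_s+O(\|g_t-g_s\|^2).$$
The norm of this derivative is at most $(1+\epsilon)\|g_t-g_s\|$ whenever $|t-s|$ is smaller than some radius depending on $s$.

By Cousin's lemma, $I$ has a finite partition in which every subinterval is shorter than the radius of one of its endpoints. On each subinterval, traverse the corresponding segment during the middle fraction $1-\epsilon$ of the time. Use the remaining time to join consecutive segments, and the prescribed endpoint values, by straight lines in the convex sets $\{(y,M_uy):y\in\mathcal F_u\}$ at the partition points $u$. By (A.15), $\Psi$ is constant along these joins. Summing the inequalities
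$$\frac{\|g_t-g_s\|^2}{t-s}\le\int_s^t\|\partial_ug\|^2$$
over the subintervals $[s,t]$ proves (A.17).

*Step 3: the ends and smoothing.* Concatenate these paths. On $[0,u_1]$, keep the first component of $z$ constant. Let the second component vanish on $[0,\epsilon u_1]$ and then move linearly to its value at $u_1$. This adds
$$\frac{\|g_{u_1}\|^2}{(1-\epsilon)u_1}\le\frac1{1-\epsilon}\int_0^{u_1}\|\partial_ug\|^2$$
to the integral of $\|\partial_u\Psi(z)\|^2$. Treat $[u_q,1]$ in the same way. For small $\epsilon$, the total is less than $V_c+\delta$.

Mollifying $z$ changes it arbitrarily little in the uniform norm, and changes its derivative arbitrarily little in $L^2$. So there is a smooth path $(z_1,z_2)$ in $\mathcal C\times\mathbb R^p$ with the same strict bound and with $z_2$ vanishing near 0 and 1. We may also ensure that (A.16) holds with $z_1(u_j)$ and $z_2(u_j)$ in place of $v(u_j)$ and $M_{u_j}v(u_j)$.

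Finally, for a smooth positive function $f$ on $[0,1]$, put
$$\tilde\gamma(u)=\theta+\int_0^uz_1f,\qquad h=z_2f.$$
Then $\Psi(\tilde\gamma',h)=\Psi(z_1,z_2)$ does not depend on $f$. Let $f(u)\,du$ tend weakly to $\sum_jw_j\delta_{u_j}$. The first two claims of the lemma then follow from (A.16). ∎

We use the Hájek–Le Cam local asymptotic minimax theorem in the following form (van der Vaart and Wellner, 1996, Theorem 3.11.5). Suppose that a one-parameter family is locally asymptotically normal at $t=0$, at rate $\sqrt n$, with information $\mathcal I>0$. Suppose that the scalar target has derivative $\dot\beta$ there. Then, for any estimators, the lower limit of the maximal risk over any fixed neighborhood of 0 is at least $E\,\ell\{N(0,\dot\beta^2/\mathcal I)\}$.

**Proof of Theorem 2.3.** The upper bound is (A.11). For the lower bound we may assume $V_c>0$. Take $\tilde\gamma$ and $h$ from Lemma A.4 with $\delta<\min(\varepsilon,V_c)$. Keep $P_X$ fixed and put $\gamma_t=\tilde\gamma+th$. For small $|t|$, this model lies in $\mathcal U_\varepsilon$.

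Let $F_t(y\mid x)$ be its conditional distribution function. The conditional density is $1/x^\top\gamma_t'\{F_t(y\mid x)\}$. It changes with $t$ only when $F_0(y\mid x)$ lies in a compact interval containing the support of $h$. There it is bounded above and below, and it is continuously differentiable in $t$ with bounded derivative. So the family is differentiable in quadratic mean.

At $t=0$ and $u=F_0(y\mid x)$ we have $\partial_tF_t(y\mid x)=-x^\top h(u)/x^\top\tilde\gamma'(u)$. The score is therefore
$$s_h=-\partial_u\Psi(\tilde\gamma',h)\big|_{u=U},$$
as in Chen, Lin, Wang and Ying (2017). The information is $\mathcal I$, which is positive because $h\ne0$. The local asymptotic minimax theorem applies with
$$\dot\beta^2/\mathcal I\ge(V_c-\delta)^2/(V_c+\delta).$$
Letting $\delta\downarrow0$ gives the lower bound.

Now suppose that $\gamma\in C^2$ and that $\gamma'$ never vanishes. The same score calculation applies at $\gamma$ itself, for every $h\in C_c^\infty(0,1)$. By (A.12), $E(e_ks_h\mid X)=X^\top\int\phi_kh$. Hence $s_h\perp\mathcal N$ and $E(\psi s_h)=\int Jh$. Also $\psi$ is orthogonal to all scores for $P_X$. So $\psi$ is a gradient of $\beta_\tau$.

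By Lemma A.3, $g_u=\Psi\{\gamma'(u),M_u\gamma'(u)\}$. Multiply $M_u\gamma'(u)$ by a smooth cutoff that vanishes for $\underline u\le1/j$, equals one for $\underline u\ge2/j$ and has derivative $O(j)$. Then mollify. Since $\|g_u\|^2=o(\underline u)$ at both ends, the resulting scores can be made to converge in $L^2$ to $-\partial_ug=c^\top\psi$. Thus $\psi$ lies in the closed span of the scores, and it is the efficient influence function. ∎

**Proof of Theorem 3.1.** With $\beta^Z_\tau=\int\gamma J$, we have $\beta^*_\tau=B\beta^Z_\tau$ and
$$\sqrt n(\tilde\beta_\tau-\beta^*_\tau)=B\sqrt n(\hat\beta^Z_\tau-\beta^Z_\tau)+\frac{\sqrt n}{n+N}\sum_{i\le n+N}\nu(X_i)+o_P(1).$$
The summands in Theorem 2.1 and Lemma A.2 are centered given $X$, so they are uncorrelated with $\nu(X)$. The Lindeberg theorem gives the normal limit. The expansion also holds along the sequences in Lemma A.2, which gives the upper bound on $\mathcal R(\tilde\beta_\tau)$ as in (A.11).

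For the lower bound, assume $c^\top V^*c>0$. Apply Lemma A.4 to $(Z,Y)$ in direction $B^\top c$. Let $s(X)$ be bounded, centered and within $\delta$ of $c^\top\nu$ in $L^2$. The family
$$\big(\tilde\gamma+th,\ (1+t\varrho s)P_X\big)$$
is locally asymptotically normal for the combined sample, with information $\mathcal I+\varrho Es^2$. When $\varrho=0$, the covariate law is not perturbed.

The derivative of $c^\top\beta^*_\tau$ along this family is
$$c^\top B\int Jh+\varrho E(s\,c^\top\tilde\nu),$$
where $\tilde\nu$ is $\nu$ computed at $\tilde\gamma$. As $\delta\downarrow0$, this derivative tends to $c^\top V^*c$, and the upper limit of the information is at most $c^\top V^*c$. The local asymptotic minimax theorem completes the proof. ∎

## References

Alvarez, L., Chiann, C. and Morettin, P. (2022). Inference in parametric models with many L-moments. arXiv:2210.04146.

Barendse, S. (2020). Efficiently weighted estimation of tail and interquantile expectations. Working paper.

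Chakrabortty, A. and Cai, T. (2018). Efficient and adaptive linear regression in semi-supervised settings. *Ann. Statist.* 46, 1541–1572.

Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. *J. Econometrics* 34, 305–334.

Chen, K., Lin, Y., Wang, Z. and Ying, Z. (2017). Nearly semiparametric efficient estimation of quantile regression. arXiv:1705.09599.

Chetverikov, D., Liu, Y. and Tsyvinski, A. (2022). Weighted-average quantile regression. arXiv:2203.03032.

Daouia, A., Gijbels, I. and Stupfler, G. (2019). Extremiles: A new perspective on asymmetric least squares. *J. Amer. Statist. Assoc.* 114, 1366–1381.

Daouia, A., Gijbels, I. and Stupfler, G. (2022). Extremile regression. *J. Amer. Statist. Assoc.* 117, 1579–1586.

Escanciano, J. C. and Gazzei, G. (2026). Debiasing functionals of conditional distributions. arXiv:2610.38529.

Frumento, P. and Bottai, M. (2016). Parametric modeling of quantile regression coefficient functions. *Biometrics* 72, 74–84.

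Gutenbrunner, C. and Jurečková, J. (1992). Regression rank scores and regression quantiles. *Ann. Statist.* 20, 305–330.

He, X., Tan, K. M. and Zhou, W.-X. (2022). Robust estimation and inference for expected shortfall regression with many regressors. arXiv:2212.05565.

Jiang, R. and Yu, K. (2023). Root n consistent extremile regression and its supervised and semi-supervised learning. arXiv:2310.07107.

Jiang, R., Yu, K. and Wang, J. (2025). Semi-supervised learning for linear extremile regression. arXiv:2507.01314.

Knight, K. (1998). Limiting distributions for $L_1$ regression estimators under general conditions. *Ann. Statist.* 26, 755–770.

Koenker, R. and Bassett, G. (1978). Regression quantiles. *Econometrica* 46, 33–50.

Koenker, R. and Portnoy, S. (1987). L-estimation for linear models. *J. Amer. Statist. Assoc.* 82, 851–857.

Mason, D. M. and Shorack, G. R. (1992). Necessary and sufficient conditions for asymptotic normality of L-statistics. *Ann. Probab.* 20, 1779–1804.

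Newey, W. K. and Powell, J. L. (1990). Efficient estimation of linear and type I censored regression models under conditional quantile restrictions. *Econometric Theory* 6, 295–317.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer.

Wang, Z., Chen, K., Lin, Y. and Ying, Z. (to appear). Semiparametric efficient estimation of quantile regression. *Statist. Sinica.* doi:10.5705/ss.202024.0378.

Xu, Z., Witten, D. and Shojaie, A. (2025). A unified framework for semiparametrically efficient semi-supervised learning. arXiv:2502.17741.
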